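# The least medial axis in a tolerance band, up to an optimal square-root error

Claude

*Autonomous unpublished manuscript*

**Abstract**

An approximation of a set determines only a part of its medial axis. The aim of this paper is to identify that part. Let $D$ be the distance to a closed subset of $\mathbb R^d$ with bounded complement, and consider all the open sets lying between $\{D>b\}$ and $\{D>a\}$, where $0<b-a\le 10^{-4}a$. We construct one of them whose medial axis lies within $80\sqrt{(b-a)/a}\,\max D$ of the medial axis of every other one. The order of this error is optimal.

For a set with inner and outer rolling balls, known up to a small error $\varepsilon$, this gives an estimator with no pruning parameter. It is the medial axis of a $C^{1,1}$ set homeomorphic to the true one, and it lies within $O(\sqrt\varepsilon)$ of the true axis. Any other estimator that is guaranteed on the same band lies within its own guaranteed error of ours. In the same class, we prove that Aaron's $K$-regularity holds if and only if an $\varepsilon$-perturbation can erase only $O(\varepsilon)$ of the axis. We apply the results to boundary samples, pixelated images and random samples.

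**Keywords:** Medial axis, Geometric inference, Set estimation, One-sided inference.

## 1 Introduction

The medial axis $\mathcal M(\Omega)$ of a bounded open set $\Omega\subset\mathbb R^d$, which goes back to Blum [7], is the set of points of $\Omega$ having several nearest points in $\Omega^c$. For a compact set $S$ we write $\mathcal M(S)$ for the medial axis of its interior. The centers of maximal balls, used in [1], lie between this set and its closure, so the two definitions give the same distances.

Arbitrarily small perturbations of the boundary can create long branches (see the survey [4]). Estimators therefore prune the medial axis of the data. The $\lambda$-medial axis [10], studied statistically in [11], keeps the points whose nearest points are sufficiently spread out. Other criteria use the slope of the distance function [9], rescaled balls [16], or offsets [20]. Without pruning, the axis is stable under $C^{1,1}$-small deformations [12], but Hausdorff approximations give no such control. Aaron [1, 2] proved that a single threshold recovers the whole axis at a linear rate, provided that balls roll inside and outside $S$ and that the radius function is $K$-Lipschitz on the axis with $K<1$. This *$K$-regularity* already fails for a non-circular ellipse.

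Each of these works analyzes a given method. They leave open the question behind the methods, raised in [20, Section 4.1]: what does an approximation of a set tell us about its medial axis? Suppose that we only know that $\Omega$ lies in a tolerance band. Some features of the axis are shared by all the sets of the band, and each of the others is absent from at least one set. It is not clear that the latter can all be removed *simultaneously*, since removing one feature may create another.

We prove that they can, for any thin band between two offsets of a closed set with bounded complement. The construction is explicit: for each point just inside the inner limit of the band, take the largest ball that contains this point and stays within the outer limit. Let $U$ be the union of these balls with the inner limit. Then $U$ belongs to the band, and

$$\mathcal M(U)\subset \mathcal M(\Omega)\oplus\eta\quad\text{for every }\Omega\text{ in the band},$$

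where $A\oplus\eta=\{x: d(x,A)\le\eta\}$ and $\eta$ is of the order of the square root of the relative width of the band. The sets $\Omega$ need no regularity, and the constant does not depend on $d$. Thus, up to $\eta$, the features that can be certified form a single medial axis. Every pruning rule with a guarantee on the band outputs, up to that guarantee, a subset of it.

The closest analogue that we know is the taut string, which has the fewest local extrema among the functions in a band [13]. Our point of view is that of one-sided inference [14]. The largest inscribed ball containing a point defines the local thickness of [17]. Unions of balls approximating a shape are studied in [3], and coverings of an inner offset by balls of an outer offset in [5], where the goal is to use few balls. To our knowledge, the existence of a least medial axis is new.

Section 2 contains the main theorem and its sharpness, with an example in which every $\lambda$-medial axis fails. It then treats sets with rolling balls and determines the exact role of $K$-regularity. Section 3 applies the results to the three sampling models of [1], and to arbitrary bounded open sets. Section 4 discusses computation, the remaining parameters and the limits of the results.

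## 2 Shape hypothesis and main results

### 2.1 The least medial axis

Throughout the paper $d\ge2$, $B(x,t)$ is an open ball and $\bar B(x,t)$ is its closure. For a bounded open set $\Omega$ we put $d_\Omega=d(\cdot,\Omega^c)$. We use two classical facts.

**(P1)** At $y\in\Omega$, the derivative of $d_\Omega$ in the direction $u$ is $\min_p\langle u,y-p\rangle/|y-p|$, where $p$ ranges over the nearest points of $y$ in $\Omega^c$. In particular, $d_\Omega$ is differentiable at $y$ if and only if $y\notin\mathcal M(\Omega)$.

**(P2)** For $w\in\Omega$ let
$$c_\Omega(w)=\max\{|v-w| : d_\Omega(v)=d_\Omega(w)+|v-w|\}.$$
If $w\in\mathcal M(\Omega)$, then $c_\Omega(w)=0$. Otherwise these points $v$ form a segment of the half-line from the nearest point of $w$ through $w$, and the far end of this segment is in the closure of $\mathcal M(\Omega)$ [15, Theorem 4.8(6)]. In both cases $d(w,\mathcal M(\Omega))\le c_\Omega(w)$.

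**Definition 1.** *Let $F$ be a closed set with bounded complement, $D=d(\cdot,F)$ and $R=\max D$. For $0<a<b<R$, the band $\mathcal T=\mathcal T(F,a,b)$ is the family of all open sets $\Omega$ with*
$$\{D>b\}\subset\Omega\subset\{D>a\}.$$
*We write $\gamma=b-a$ and $\theta=\sqrt{\gamma/a}$.*

Every $\Omega\in\mathcal T$ satisfies
$$(D-b)_+\le d_\Omega\le (D-a)_+. \tag{1}$$

**Definition 2.** *For $D(y)>a$ put $B_y=B(y,D(y)-a)$. For $z$ in the layer $Z=\{b<D\le b+\gamma\}$, let $\tau(z)$ be the largest radius of a ball $B_y$ whose closure contains $z$. Let $Y_0$ be the set of the centers of all these largest balls, as $z$ ranges over $Z$, and let $Y$ be its closure. We set*
$$U=\{D>b\}\cup\bigcup_{y\in Y}B_y .$$

The largest radius exists by compactness, and $\tau(z)\ge D(z)-a>\gamma$. Clearly $U\in\mathcal T$.

**Theorem 1.** *Assume that $\theta\le 1/100$. Then, for every $\Omega\in\mathcal T$ and every $x\in\mathcal M(U)$,*
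$$d(x,\mathcal M(\Omega))\le 80\,\theta\,D(x).$$

Say that a set $N$ is *$\delta$-reliable* if $N\subset\mathcal M(\Omega)\oplus\delta$ for all $\Omega\in\mathcal T$. Since $U\in\mathcal T$, the theorem has the following immediate consequence.

**Corollary 1.** *Assume that $\theta\le1/100$ and put $\eta=80\theta R$. Then $\mathcal M(U)$ is $\eta$-reliable, and every $\delta$-reliable set is contained in $\mathcal M(U)\oplus\delta$. Moreover, for every $y\in\mathbb R^d$,*
$$d(y,\mathcal M(U))\le\sup_{\Omega\in\mathcal T}d(y,\mathcal M(\Omega))\le d(y,\mathcal M(U))+\eta .$$

The proof of Theorem 1 has three steps. No set of the band can avoid having medial points near $Y$ (Lemma 3). Every medial point of $U$ lies, roughly, further from the boundary than some point of $Y$ on the same normal (Lemma 4). Finally, medial points propagate along such normals. We locate them as maximizers of $d_\Omega$, in the spirit of [8].

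**Lemma 1.** *Let $L=|w-o|>0$, $t>0$ and $q=o+(L+t)(w-o)/L$. For $v\in\bar B(w,t)$,*
$$|v-q|^2\le \frac tL\big((L+t)^2-|v-o|^2\big),$$
*with equality if $|v-w|=t$. In particular, if $L\ge a$ and $|v-o|\ge L+t-k\gamma$, then $|v-q|\le\sqrt{2k}\,\theta\,(L+t)$.*

*Proof.* Expanding the squares gives $t|v-o|^2+L|v-q|^2=(L+t)(Lt+|v-w|^2)$. For the last claim, bound $t/L$ by $(L+t)/a$ and the bracket by $2k\gamma(L+t)$. $\square$

**Lemma 2.** *Let $\Omega\in\mathcal T$, $D(w)>b$ and $t>0$, and let $v$ maximize $d_\Omega$ on $\bar B(w,t)$. Assume that $D(v)\ge L+t-\frac12\min(L,t)$ for some $L\ge b$. Then either $v\in\mathcal M(\Omega)$, or $|v-w|=t$ and $d_\Omega(v)=d_\Omega(w)+t$.*

*Proof.* We have $d_\Omega(v)\ge d_\Omega(w)>0$. Suppose that $v$ has a unique nearest point $p\in\Omega^c$. By (P1), $d_\Omega$ has a unit gradient at $v$. Maximality then forces $|v-w|=t$ and forces this gradient to be $(v-w)/t$. So $p$ is on the half-line from $v$ through $w$.

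The assumption gives $D(v)^2\ge L^2+t^2\ge b^2+t^2$. For $o\in F$ and $x=(1-s)w+sv$ with $0\le s\le1$,
$$|x-o|^2=(1-s)|w-o|^2+s\big(|v-o|^2-(1-s)t^2\big)>b^2 .$$
Thus $[w,v]\subset\Omega$. Hence $w$ is between $p$ and $v$, and $d_\Omega(w)=d_\Omega(v)-t$. $\square$

**Lemma 3.** *Assume that $\theta\le1/100$. For $y\in Y$ and $\Omega\in\mathcal T$ there exists $w$ such that $D(w)>b$ and $|w-y|+c_\Omega(w)\le 6\theta D(y)$.*

*Proof.* It suffices to treat $y\in Y_0$ with 5 in place of 6. Let $z\in Z$ be a point for which $B_y$ is a largest ball, and put $\tau=\tau(z)=D(y)-a$. Note that $D(y)>b$. By (1) and the definition of $\tau$,
$$v\in\Omega\ \text{ and }\ |v-z|\le d_\Omega(v)\quad\Longrightarrow\quad d_\Omega(v)\le\tau. \tag{2}$$

If $c_\Omega(y)\le6\gamma$, take $w=y$. Otherwise there is $x$ with $|x-y|=6\gamma$ and $d_\Omega(x)=d_\Omega(y)+6\gamma\ge\tau+5\gamma$. Put $t=|x-z|$. By (2) we have $t>d_\Omega(x)$, so
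$$6\gamma<\tau+5\gamma<t\le\tau+6\gamma\le d_\Omega(x)+\gamma .$$

Let $o\in F$ be nearest to $z$, so that $L=|z-o|\in(b,a+2\gamma]$. Let $v$ maximize $d_\Omega$ on $\bar B(z,t)$. Then $d_\Omega(v)\ge d_\Omega(x)\ge t-\gamma$, and (1) gives
$$\min(D(v),D(x))\ge a+t-\gamma\ge L+t-3\gamma .$$
Since $3\gamma\le\frac12\min(L,t)$, Lemma 2 applies to the ball $\bar B(z,t)$. Its second alternative would give $d_\Omega(v)>t=|v-z|>\tau$, which contradicts (2). Thus $v\in\mathcal M(\Omega)$. In particular $c_\Omega(v)=0$, and we also have $D(v)>b$.

By Lemma 1, both $v$ and $x$ are within $\sqrt6\,\theta(L+t)$ of the same point, and $L+t\le D(y)+8\gamma$. Using $\gamma\le\theta^2D(y)$, we get
$$|v-y|\le2\sqrt6\,\theta\,(D(y)+8\gamma)+6\gamma\le5\theta D(y).$$
We take $w=v$. $\square$

**Lemma 4.** *Let $V$ be a bounded open set, $x\in\mathcal M(V)$, and $p$ a nearest point of $x$ in $V^c$. Let $\mathcal G$ be a family of open balls contained in $V$, whose pairs (center, radius) form a compact set. Assume that their closures cover the points of $V$ in a neighborhood of $p$. Then, for every unit vector $e$, there is $B(y,t)\in\mathcal G$ with*
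$$|y-p|=t\quad\text{and}\quad\langle y-p,e\rangle\le|x-p|.$$

*Proof.* Put $t_0=|x-p|$ and $n=(x-p)/t_0$. Let $p'\ne p$ be another nearest point of $x$, and put
$$k=\langle p'-p,n\rangle=\frac{|p'-p|^2}{2t_0}>0.$$
Fix $0<m<k$ and let $u=p'-p-me$. Then $\langle u,n\rangle>0$, so $p+su\in B(x,t_0)\subset V$ for small $s>0$.

Hence $p+su\in\bar B(y_s,t_s)$ for some ball of $\mathcal G$. As $p\notin V$, we have $|p+su-y_s|\le t_s\le|p-y_s|$, and so $\langle u,y_s-p\rangle\ge0$. Letting $s\to0$ along a subsequence, we obtain $B(y,t)\in\mathcal G$ with $|y-p|=t$ and $\langle u,y-p\rangle\ge0$.

Since $p'\notin B(y,t)$, we also have $2\langle p'-p,y-p\rangle\le|p'-p|^2=2kt_0$. Therefore $m\langle e,y-p\rangle\le kt_0$. Let $m\to k$ and use compactness again. $\square$

*Proof of Theorem 1.* Let $p$ be a nearest point of $x$ in $U^c$, and let $o\in F$ be nearest to $p$. Since $p\in\partial U$, we have $L_0:=|p-o|\in[a,b]$. Put $e=(p-o)/L_0$.

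A point of $U$ close to $p$ belongs to $Z$ or to some $B_y$ with $y\in Y$. In both cases it is in the closure of such a ball. So Lemma 4 gives $y\in Y$ with
$$|y-p|=D(y)-a,\qquad\langle y-p,e\rangle\le|x-p|.$$
Put $\ell=L_0+|x-p|$, $\ell_1=L_0+|y-p|$ and $X=|x-o|$. By (1),
$$\ell-\gamma\le D(x)\le X\le\ell,\qquad \ell_1-\gamma\le D(y)\le|y-o|\le\ell_1 .$$
Lemma 1, applied to balls centered at $p$, gives
$$|x-(o+\ell e)|\le\sqrt2\,\theta\ell,\qquad|y-(o+\ell_1e)|\le\sqrt2\,\theta\ell_1. \tag{3}$$
Since $\langle y-o,e\rangle\le\ell$, it follows that $(1-\sqrt2\theta)\ell_1\le\ell$. In particular $\ell_1\le1.02\,\ell$.

Take $w$ from Lemma 3, so that $D(w)>b$ and $|w-y|+c_\Omega(w)\le6\theta\ell_1$. Put $w'=o+(\ell_1/\ell)(x-o)$. By (3),
$$|w-w'|\le(6+2\sqrt2)\theta\ell_1\le9\theta\ell_1 .$$
Let $t=|x-w|$ and $L=|w-o|$. If $t\le50\theta\ell$, then (P2) gives $d(x,\mathcal M(\Omega))\le t+c_\Omega(w)\le57\theta\ell$.

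Suppose now that $t>50\theta\ell$. Then $\ell_1\le\ell$. Indeed, otherwise $|w'-x|\le\ell_1-\ell\le\sqrt2\theta\ell_1$, which would give $t\le11\theta\ell$. Thus $w'\in[o,x]$, and we have
$$0\le L+t-X\le18\theta\ell_1,\qquad L\ge0.9\,\ell_1,\qquad t\le X .$$
The unit vectors $(w-o)/L$ and $(x-o)/X$ differ by at most $2|w-w'|/L\le20\theta$. Hence the point $q=o+(L+t)(w-o)/L$ satisfies
$$|x-q|\le20\theta X+(L+t-X)\le38\theta\ell .$$

Let $v$ maximize $d_\Omega$ on $\bar B(w,t)$. By (1),
$$|v-o|\ge D(v)\ge a+d_\Omega(x)\ge D(x)-\gamma\ge X-2\gamma .$$
Apply Lemma 1 to $v$, and its equality case to $x$. Since $L>a$, this gives
$$|v-q|^2\le|x-q|^2+\frac tL\big(X^2-|v-o|^2\big)\le(38\theta\ell)^2+4\theta^2\ell^2 .$$
Therefore $|v-x|\le77\theta\ell$.

Moreover $D(v)\ge L+t-19\theta\ell_1$ and $19\theta\ell_1\le\frac12\min(L,t)$, so Lemma 2 applies. Its second alternative would give $c_\Omega(w)\ge t>50\theta\ell_1$, which is false. Thus $v\in\mathcal M(\Omega)$.

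In both cases $d(x,\mathcal M(\Omega))\le77\theta\ell\le77\theta(D(x)+\gamma)\le80\theta D(x)$. $\square$

### 2.2 Sharpness and comparison with thresholding

One example shows that the error in Theorem 1 has the right order, and that $\mathcal M(U)$ can succeed where no threshold does. Assume that $\theta\le1/100$ and $T\ge10b$. Put $h=3\sqrt{b\gamma}$, $o_\pm=\pm he_1$, $o_*=-(10T-\gamma)e_2$ and $x_0=Te_2$, and let
$$F_0=\{o_+,o_-\}\cup\{|y|\ge10T\},\qquad F=F_0\cup\{o_*\}.$$
We regard $F_0$ as the truth and $F$ as the data. They are at Hausdorff distance $\gamma$. Let $\mathcal M_\rho$ be the set of points having two nearest points in $F$ at distance at least $\rho$ from each other. This is the pruning used in [1].

**Proposition 1.** *In this example the following hold.*

1. *Every $\Omega\in\mathcal T(F,a,b)$ has a medial point $x$ with $|x-x_0|\le\theta T$. For this point there is $\Omega'\in\mathcal T(F,a,b)$ with $d(x,\mathcal M(\Omega'))\ge\theta D(x)/25$.*
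2. *For every $\rho>0$, either $\mathcal M_\rho$ misses $B(x_0,T)$, although $x_0\in\mathcal M(F_0^c)$, or it contains a point at distance at least $2T$ from $\mathcal M(F_0^c)$.*

The set $\{d(\cdot,F_0)>b\}$ is in the band, and its medial axis is contained in $\mathcal M(F_0^c)$. So $\mathcal M(U)$ finds $x_0$ up to $\theta T$, and it has no point farther than $480\,\theta T$ from $\mathcal M(F_0^c)$. The proof of 2 applies equally to the $\lambda$-medial axis.

*Proof.* For $y\in B(x_0,T/2)$, the nearest points in $\Omega^c$ lie in $\bar B(o_+,b)\cup\bar B(o_-,b)$. Put $g(y)=|y-o_-|-|y-o_+|$ and $I=\{x_0+ue_1:|u|\le\theta T\}$.

At the end $u=\theta T$ we have $g\ge h\theta>\gamma$. By (1), a nearest point of this end is not in $\bar B(o_-,b)$, so its first coordinate is positive. At the other end it is negative.

If $I$ contained no medial point, the nearest point would vary continuously along $I$. Some $y\in I$ would then have a nearest point $p$ with $p_1=0$, and so $|p|\le b-h^2/(2b)$. This would give
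$$|y|-b+\frac{h^2}{2b}\le d_\Omega(y)\le\sqrt{|y|^2+h^2}-a\le|y|-a+\frac{h^2}{2T},$$
which is impossible since $h^2=9b\gamma$. So there is $x\in I\cap\mathcal M(\Omega)$.

The sets $\Omega_\pm=\{D>a\}\setminus\bar B(o_\pm,b)$ are in the band. In $B(x_0,T/2)$ their medial points satisfy $g=\mp\gamma$, and $|\nabla g|\le8h/T$ there. One of the two values $\mp\gamma$ differs from $g(x)$ by at least $\gamma$. For that sign,
$$d(x,\mathcal M(\Omega_\pm))\ge\frac{\gamma T}{8h}\ge\frac{\theta D(x)}{25}.$$

For 2, the nearest points in $F$ of any point of $B(x_0,T)$ are among $o_\pm$. So $\mathcal M_\rho$ misses this ball when $\rho>2h$. Now take $y$ with $|y|=8T$ and $|y-o_*|=2T$. Its nearest points in $F$ are $o_*$ and $5y/4$, and
$$|5y/4-o_*|^2=5T\gamma-\gamma^2/4>4h^2 .$$
Thus $y\in\mathcal M_\rho$ when $\rho\le2h$. Finally, $\mathcal M(F_0^c)\subset\bar B(0,5T+h)$. $\square$

### 2.3 Sets with rolling balls

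**Definition 3.** *The class $\mathcal S(r_0)$ consists of the nonempty compact sets $S$ such that each $p\in\partial S$ has a unit vector $\nu(p)$ with $B(p+r_0\nu(p),r_0)\subset S$ and $B(p-r_0\nu(p),r_0)\subset S^c$.*

Let $\sigma$ be the signed distance to $\partial S$, positive inside $S$, and put $S_s=\{\sigma>-s\}$. We use the following standard properties (see [15, 22]).

- The boundary $\partial S$ is $C^{1,1}$, and $\sigma(p+t\nu(p))=t$ for $|t|\le r_0$.
- The map $(p,t)\mapsto p+t\nu(p)$ is a homeomorphism from $\partial S\times(-r_0,r_0)$ onto $\{|\sigma|<r_0\}$, and $\sigma\ge r_0$ on $\mathcal M(S)$.
- For $0\le s\le r_0$ we have $d_{S_s}=(\sigma+s)_+$ and $\mathcal M(S_s)=\mathcal M(S)$.

From now on, $S\in\mathcal S(r_0)$ and $r\le r_0/3$ is a fixed positive radius. The data are summarized by a closed set $F$.

**Definition 4.** *For $0<\varepsilon<r$, a closed set $F$ is an $\varepsilon$-exterior estimate of $S$ if*
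$$\{\sigma\le-2r-\varepsilon\}\subset F\subset\{\sigma\le-2r+\varepsilon\}.$$

This implies $|D-d_{S_{2r}}|\le\varepsilon$. We build $U$ from the band $\mathcal T=\mathcal T(F,r-\varepsilon,r+\varepsilon)$ and set
$$\hat S=\{d_U\ge r\},\qquad\eta=80R\sqrt{\frac{2\varepsilon}{r-\varepsilon}} .$$
We assume that $\varepsilon$ is small enough to have $\eta\le r$. Since $R\ge4r$, this implies $\theta\le1/320$ and $\eta\le114R\sqrt{\varepsilon/r}$.

A set $S'\in\mathcal S(r)$ is *compatible* with the data if $S'_r\in\mathcal T$. The set $S$ itself is compatible. The amount of medial axis that a perturbation of size $\varepsilon$ can erase is
$$\omega(S,\varepsilon)=\sup\{d(x,\mathcal M(S')):\ x\in\mathcal M(S),\ S'\in\mathcal S(r),\ d_H(S,S')\le\varepsilon\},$$
where $d_H$ is the Hausdorff distance.

**Theorem 2.** *Let $S\in\mathcal S(r_0)$ and $3r\le r_0$. Let $F$ be an $\varepsilon$-exterior estimate of $S$, with $\eta\le r$.*

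1. *The set $\hat S$ belongs to $\mathcal S(r)$, is compatible, and satisfies $d_H(S,\hat S)\le2\varepsilon$. A homeomorphism of $\mathbb R^d$ maps $S$ onto $\hat S$, and $\mathcal M(\hat S)$ has the homotopy type of the interior of $S$.*
2. *$\mathcal M(\hat S)\subset\mathcal M(S')\oplus\eta$ for every compatible $S'$.*
3. *$d_H(\mathcal M(\hat S),\mathcal M(S))\le\max\{\omega(S,2\varepsilon),\eta\}$.*
4. *Let $N$ satisfy $N\subset\mathcal M(S')\oplus\delta$ for every compatible $S'$. Then $N\subset\mathcal M(\hat S)\oplus\delta$. If moreover $F=\{\sigma\le-2r\}$, then $d_H(N,\mathcal M(S))\ge\omega(S,\varepsilon)-\delta$.*

Statements 3 and 4 give matching bounds for each individual set $S$, up to $O(\sqrt\varepsilon)$ and a factor 2 in the tolerance, among estimators with a guarantee $\delta=O(\sqrt\varepsilon)$. We first prove a smoothing lemma.

**Lemma 5.** *Let $V$ be a nonempty bounded open set with $d_V\ge2r$ on $\mathcal M(V)$. Then $S'=\{d_V\ge r\}$ belongs to $\mathcal S(r)$, $S'_r=V$ and $\mathcal M(S')=\mathcal M(V)$.*

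*Proof.* By (P2), each point of $V$ with $d_V<2r$ lies on a segment along which $d_V$ increases at unit speed from $0$ to $2r$. If $d_V(p)=r$ and $u$ is the direction of this segment, then $B(p+ru,r)\subset\{d_V>r\}$ and $B(p-ru,r)\subset\{d_V<r\}$. Thus $S'\in\mathcal S(r)$.

The same segments show that every point of $V$ is at distance less than $r$ from $S'$. The converse is clear, so $V=S'_r$ and the medial axes agree. $\square$

*Proof of Theorem 2.* Both $U$ and $S_r$ are in $\mathcal T$, so (1) gives $|d_U-(\sigma+r)_+|\le2\varepsilon$. Hence $\{\sigma\ge2\varepsilon\}\subset\hat S\subset\{\sigma\ge-2\varepsilon\}$ and $d_H(S,\hat S)\le2\varepsilon$.

By Theorem 1, $\sigma\ge r_0-\eta\ge2r$ on $\mathcal M(U)$, and so $d_U\ge2r$ there. Lemma 5 shows that $\hat S$ is compatible and that $\mathcal M(\hat S)=\mathcal M(U)$. Statement 2 now follows from Theorem 1. Statement 3 follows from 2 and the definition of $\omega$.

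Let $p\in\partial\hat S$ and $u=\nabla d_U(p)$. Write $p=p_0+s\nu$ with $p_0\in\partial S$, $\nu=\nu(p_0)$ and $|s|\le2\varepsilon$. We have $\sigma(p+ru)\ge r-2\varepsilon$ and $\sigma(p_0-r\nu)=-r$. Therefore
$$|ru+(r+s)\nu|\ge2r-2\varepsilon,$$
which forces $\langle u,\nu\rangle>0$.

Thus, for each $p_0\in\partial S$, the function $s\mapsto d_U(p_0+s\nu)-r$ has a positive derivative at each of its zeros in $[-3\varepsilon,3\varepsilon]$. It is negative at $-3\varepsilon$ and positive at $3\varepsilon$. So it has a unique zero $\varphi(p_0)$, which is continuous in $p_0$. Reparametrize each of these normal segments piecewise linearly, fixing its ends and sending $0$ to $\varphi(p_0)$. This defines the required homeomorphism. The homotopy statement follows because a bounded open set has the homotopy type of its medial axis [19].

The first part of 4 holds because $\hat S$ is compatible. For the second part, let $S'\in\mathcal S(r)$ with $d_H(S,S')\le\varepsilon$. Then
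$$S_{r-\varepsilon}\subset S'_r\subset S_{r+\varepsilon}, \tag{4}$$
so $S'$ is compatible with $F=\{\sigma\le-2r\}$. Hence $d(x,\mathcal M(S'))\le d(x,N)+\delta$ for all $x\in\mathcal M(S)$. $\square$

### 2.4 The role of $K$-regularity

As in [1], the medial axis of $S$ is *$K$-regular* if $|\sigma(x)-\sigma(y)|\le K|x-y|$ for all $x,y\in\mathcal M(S)$, where $0\le K<1$. We show that this hypothesis describes exactly the linear regime.

**Theorem 3.** *Let $S\in\mathcal S(r_0)$ and $3r\le r_0$. Then $\omega(S,\varepsilon)\to0$ as $\varepsilon\to0$. Moreover:*

1. *if $\mathcal M(S)$ is $K$-regular, then $\omega(S,\varepsilon)\le12\varepsilon/(1-K)$ for $\varepsilon\le(1-K)r/12$;*
2. *if $\mathcal M(S)$ is not $K$-regular for any $K<1$, then $\omega(S,\varepsilon)/\varepsilon\to\infty$.*

For $y\in\Omega$, let the *slope* $\mu_\Omega(y)$ be the positive part of the largest derivative of $d_\Omega$ at $y$ in a unit direction. By (P1), $\mu_\Omega(y)<1$ exactly when $y\in\mathcal M(\Omega)$.

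Suppose that $\mu_\Omega(y)\le1-\kappa$ and $|v-y|=s$. Using the nearest point of $y$ that realizes the minimum in (P1), we get $d_\Omega(v)^2\le(d_\Omega(y)+s)^2-2\kappa s\,d_\Omega(y)$. Hence
$$d_\Omega(v)\le d_\Omega(y)+s-\kappa s\,\frac{d_\Omega(y)}{d_\Omega(y)+s}. \tag{5}$$
The next lemma is a variant of the critical point stability theorem of [9].

**Lemma 6.** *Let $\Omega,\Omega'$ be bounded open sets with $|d_\Omega-d_{\Omega'}|\le\varepsilon$. Let $\mu_\Omega(y)\le1-\kappa$ with $0<\kappa\le1$, and assume that $s=12\varepsilon/\kappa\le d_\Omega(y)$. Then there is $y'\in B(y,s)$ with $d_{\Omega'}(y')\ge d_{\Omega'}(y)>0$ and $\mu_{\Omega'}(y')\le1-\kappa/4$.*

*Proof.* By (5), $d_{\Omega'}(v)\le d_{\Omega'}(y)+(1-\kappa/3)s$ when $|v-y|=s$. So the function $v\mapsto d_{\Omega'}(v)-(1-\kappa/4)|v-y|$ reaches its maximum over $\bar B(y,s)$ at an interior point $y'$. This point has the required properties. $\square$

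*Proof of Theorem 3.* Write $\mu$ for the slope of $\sigma$ inside $S$. If $S'\in\mathcal S(r)$ and $d_H(S,S')\le\varepsilon$, then (4) gives $|d_{S_r}-d_{S'_r}|\le\varepsilon$. Applying Lemma 6 at the points of an arbitrarily fine finite net of $\mathcal M(S)$ shows that $\omega(S,\varepsilon)\to0$.

*Proof of 1.* Let $x\in\mathcal M(S)$ and $t<\sigma(x)$, and let $v$ maximize $\sigma$ on $\bar B(x,t)$. Suppose that $v$ is not medial. As in Lemma 2, its nearest boundary point is on the half-line from $v$ through $x$, and it is beyond $x$ because $\sigma(v)>t$. Then $x$ is not medial, a contradiction. So $v\in\mathcal M(S)$ and $\sigma(v)\le\sigma(x)+Kt$. Letting $t\to0$, we obtain
$$\mu\le K\ \text{ on }\mathcal M(S). \tag{6}$$
We conclude by Lemma 6 with $\kappa=1-K$.

*Proof of 2.* If $\mu\le1-\kappa$ on $\mathcal M(S)$, then (5) gives $K$-regularity with $K=1-\kappa r_0/(r_0+\operatorname{diam}S)$. So there are medial points with slope arbitrarily close to 1.

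For $x\in\mathcal M(S)$, let $\alpha>0$ be the diameter of the set of unit vectors pointing to $x$ from its nearest boundary points. By (P1), $\alpha\le2\sqrt{2(1-\mu(x))}$ when $\mu(x)>0$. It therefore suffices to prove, for each fixed $x$, that $\omega(S,\varepsilon)\ge\varepsilon/(2\alpha)$ for all small $\varepsilon$.

Take $F=\{\sigma\le-2r\}$, a point $o\in F$ nearest to $x$, and $\delta=\varepsilon/(2\alpha)$. The expansion given by (P1) is uniform in the direction, since $D$ is Lipschitz. So for small $\varepsilon$ we have $|y-o|\le D(y)+2\alpha\delta=D(y)+\varepsilon$ on $\bar B(x,\delta)$. Hence
$$V=S_r\cup\bigcup_{y\in\bar B(x,\delta)}B(y,|y-o|-r)$$
belongs to $\mathcal T(F,r-\varepsilon,r)$. The set $S_r$ is the union of the balls $B(y,\sigma(y)+r)$ with $\sigma(y)\ge r_0$. Thus $V$ is the union of a compact family of balls of radius at least $3r$.

Let $x'\in\mathcal M(V)$, let $p$ be a nearest point of $x'$ in $V^c$, and let $e$ be the unit vector pointing to $p$ from a nearest point of $p$ in $F$. Lemma 4 gives a ball $B(y,t)$ of the family with $|y-p|=t$ and $\langle y-p,e\rangle\le d_V(x')$. As in (3), $|y-p-te|\le\sqrt2\,\theta(r+t)$, where now $\theta^2=\varepsilon/(r-\varepsilon)$. So $d_V(x')\ge2r$ for small $\varepsilon$.

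By Lemma 5, $S'=\{d_V\ge r\}$ is in $\mathcal S(r)$ and $\mathcal M(S')=\mathcal M(V)$. By (1), $S\subset S'\subset S\oplus\varepsilon$. Finally, $V$ does not meet $\bar B(o,r)$, so $d_V(y)=|y-o|-r$ on $B(x,\delta)$. This function is differentiable, so $B(x,\delta)$ does not meet $\mathcal M(S')$. $\square$

In the linear regime the term $\eta$ dominates the bound of Theorem 2. We remove it with Lepski's selection rule [18], without knowing $K$ or even whether $K$-regularity holds.

Put $\delta_j=12\cdot2^j\varepsilon$, and let $J$ be the first index with $\delta_J\ge\eta$. Then $\delta_J<2\eta$. Define
$$E_j=\{y:\ D(y)\ge r,\ \mu_{F^c}(y)\le1-2^{-j}\}\quad(0\le j<J),\qquad E_J=\mathcal M(\hat S).$$
Let $\hat\jmath$ be the smallest $j\le J$ such that $E_k\subset E_j\oplus2\delta_k$ whenever $j<k\le J$. We set $\tilde{\mathcal M}=E_{\hat\jmath}$.

**Theorem 4.** *Under the hypotheses of Theorem 2,*
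$$d_H(\tilde{\mathcal M},\mathcal M(S))\le\omega(S,2\varepsilon)+4\eta .$$
*If $\mathcal M(S)$ is $K$-regular and $\varepsilon\le(1-K)r/24$, then also*
$$d_H(\tilde{\mathcal M},\mathcal M(S))\le\frac{288\,\varepsilon}{1-K}.$$

*Proof.* We have $E_j\subset\mathcal M(S)\oplus\delta_j$ for all $j\le J$. This is Lemma 6 applied to $F^c$ and $S_{2r}$ when $j<J$, and Theorem 2 when $j=J$. Moreover $\mathcal M(S)\subset E_J\oplus\omega(S,2\varepsilon)$ and $E_J\subset E_{\hat\jmath}\oplus2\delta_J$. So the error is at most $\omega(S,2\varepsilon)+2\delta_J$, which proves the first bound.

In the $K$-regular case, let $j$ be the first index with $2^{-j}\le(1-K)/4$, so that $\delta_j\le96\varepsilon/(1-K)$. If $j\ge J$, the previous bound and Theorem 3 give an error of at most $216\varepsilon/(1-K)$.

If $j<J$, apply Lemma 6 to $S_{2r}$ and $F^c$ with $\kappa=4\cdot2^{-j}$, which is allowed by (6). It gives $\mathcal M(S)\subset E_j\oplus\delta_j$. Then $E_k\subset E_j\oplus2\delta_k$ for all $k>j$, so $\hat\jmath\le j$. Therefore $\tilde{\mathcal M}\subset\mathcal M(S)\oplus\delta_j$ and $\mathcal M(S)\subset\tilde{\mathcal M}\oplus3\delta_j$. $\square$

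## 3 Applications for different models

In Sections 3.1 to 3.3, $S\in\mathcal S(r_0)$ and $3r\le r_0$. In each model we construct an $\varepsilon$-exterior estimate. For $\varepsilon$ small enough, Theorems 2 to 4 then give the following conclusions.

- Both $\mathcal M(\hat S)$ and $\tilde{\mathcal M}$ are consistent, with error at most $\omega(S,2\varepsilon)+O(\sqrt\varepsilon)$.
- The set $\mathcal M(\hat S)$ has the correct homotopy type and lies within $O(\sqrt\varepsilon)$ of $\mathcal M(S)$.
- The set $\tilde{\mathcal M}$ has error $O(\varepsilon)$ if the axis happens to be $K$-regular.

### 3.1 Deterministic sample of $\partial S$

Let $\mathcal Y$ be an $(\varepsilon_0,h)$-estimation of $\partial S$ in the sense of [1]. This means that $\mathcal Y\subset\partial S\oplus\varepsilon_0$ and $\partial S\subset\mathcal Y\oplus h$. To distinguish the inside from the outside, we are also given any set $\tilde S$ with $\{\sigma\ge r\}\subset\tilde S\subset\{\sigma\ge-r\}$.

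**Corollary 2.** *If $\mathcal Y$ is finite and $\varepsilon=\varepsilon_0+h^2/r<r$, then $F=\{y\notin\tilde S: d(y,\mathcal Y)\ge2r\}$ is an $\varepsilon$-exterior estimate of $S$.*

*Proof.* If $d(y,\mathcal Y)\ge2r$, then $|\sigma(y)|\ge2r-h>r$. So $F$ is closed and lies outside $S$. It clearly contains $\{\sigma\le-2r-\varepsilon_0\}$.

Let $y=p-t\nu(p)\in F$ with $r<t<2r$, and take $y'\in\mathcal Y$ with $|y'-p|\le h$. Since $|y'-p-r_0\nu(p)|\ge r_0-\varepsilon_0$, we have $\langle y'-p,\nu(p)\rangle\le\varepsilon_0+h^2/(2r_0)$. Hence
$$2r\le|y'-y|\le t+\varepsilon_0+\frac{h^2}{2r_0}+\frac{h^2}{2t}\le t+\varepsilon. \qquad\square$$

For $n$ points on $\partial S$ with $h=O(n^{-1/(d-1)})$, we get $\varepsilon=O(n^{-2/(d-1)})$.

### 3.2 Pixelization

Let $S\subset[0,1]^d$, and divide the cube into $n$ cubic pixels. Let $\tilde S$ be a union of closed pixels that includes every pixel contained in $S$ and no pixel disjoint from $S$. This covers the three schemes of [1].

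Then $d_H(S,\tilde S)\le\varepsilon:=\sqrt d\,n^{-1/d}$ for large $n$. So $F=\{d(\cdot,\tilde S)\ge2r\}$ is an $\varepsilon$-exterior estimate. The resulting $K$-regular rate is $n^{-1/d}$. This is also the rate given by Theorem 1 of [1], from which the exponent $2/d$ printed in Section 3.2 of that paper does not follow.

### 3.3 Sample randomly drawn on $S$

**Corollary 3.** *Let $\mathcal X_n$ be an iid sample with a density supported on $S$ and bounded below by $f_0>0$ there. Put $F=\{d(\cdot,\mathcal X_n)\ge2r\}$ and $\varepsilon_n=A(\ln n/n)^{2/(d+1)}$, where $A$ is large enough in terms of $d$, $r$ and $f_0$. For $n$ large enough, with probability at least $1-n^{-2}$, the set $F$ is an $\varepsilon_n$-exterior estimate of $S$. On this event,*
$$d_H(\mathcal M(\hat S),\mathcal M(S))\le\max\Big\{\omega(S,2\varepsilon_n),\ C\Big(\frac{\ln n}{n}\Big)^{\frac1{d+1}}\Big\},$$
*where $C$ depends only on $A$, $r$ and $\operatorname{diam}S$. If $\mathcal M(S)$ is $K$-regular, then on the same event, for $n$ large enough,*
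$$d_H(\tilde{\mathcal M},\mathcal M(S))\le\frac{288A}{1-K}\Big(\frac{\ln n}{n}\Big)^{\frac2{d+1}} .$$

*Proof.* We use the covering argument familiar from the study of the $r$-convex hull [21]. Write $\varepsilon=\varepsilon_n$. Almost surely, $F\supset\{\sigma\le-2r\}$.

Choose an $\varepsilon/2$-net of $\{\sigma>-2r+\varepsilon\}$ made of $O(\varepsilon^{-d})$ of its points. Each point $y$ of the net is within $3r-\varepsilon$ of the center of a ball of radius $r$ contained in $S$. So $B(y,2r-\varepsilon/2)\cap S$ contains the intersection of two balls of radius $r$ whose centers are at most $2r-\varepsilon/2$ apart. Its volume is thus at least $c_dr^{(d-1)/2}\varepsilon^{(d+1)/2}$.

The probability that one of these sets contains no observation is at most
$$O(\varepsilon^{-d})\exp\big(-c_df_0r^{(d-1)/2}n\varepsilon^{(d+1)/2}\big)\le n^{-2}.$$
Outside this event, $F\subset\{\sigma\le-2r+\varepsilon\}$. We conclude by Theorems 2 and 4. $\square$

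The last rate is that of [1, 2]. It is obtained here without a threshold depending on $K$, by an estimator that remains consistent when $K$-regularity fails.

### 3.4 Sets without regularity

Theorem 1 also applies without any rolling ball, if we first offset the data as in [20].

**Corollary 4.** *Let $\Omega_0$ be any nonempty bounded open set. Let $F$ be a closed set with bounded complement such that $d_H(F,\Omega_0^c)\le\varepsilon$. Build $U$ from $\mathcal T(F,\alpha-\varepsilon,\alpha+\varepsilon)$ with $\alpha=\varepsilon^{1/3}$. For $\varepsilon$ small enough,*
$$\mathcal M(U)\subset\mathcal M(\Omega_0)\oplus114R\,\varepsilon^{1/3},$$
*and $d_H(\mathcal M(U),\mathcal M(\Omega_0))\to0$ as $\varepsilon\to0$.*

*Proof.* The set $\{d_{\Omega_0}>\alpha\}$ is in the band, and its medial axis is contained in $\mathcal M(\Omega_0)$. So Theorem 1 gives the inclusion. By (1), $|d_U-d_{\Omega_0}|\le\alpha+2\varepsilon$. Applying Lemma 6 on arbitrarily fine finite nets of $\mathcal M(\Omega_0)$ gives the convergence in the other direction. $\square$

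## 4 Algorithm and choice of the parameters

For a finite sample $\mathcal X_n$ as in Section 3.3, the estimator is obtained in three steps.

**Step 1.** Form $F=\{d(\cdot,\mathcal X_n)\ge2r\}$ and its distance function $D$.

**Step 2.** For each point of the layer $Z$, find the largest balls $B_y$ whose closure contains it, and form $U$.

**Step 3.** Output $\mathcal M(U)$, which equals $\mathcal M(\hat S)$. Nothing is pruned.

All these sets are described by first-order formulas with $O(n)$ polynomials of bounded degree and a number of real variables depending only on $d$. In fixed dimension, quantifier elimination [6] therefore computes $\mathcal M(U)$ in a number of arithmetic operations polynomial in $n$. We do not claim that this is a practical algorithm.

Two inputs remain, a lower bound on the rolling radius and an upper bound on the noise level. They describe the model and are not tuned to the medial axis. In Section 3.3, knowledge of $f_0$ can be avoided by replacing $A$ with a sequence tending slowly to infinity.

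The results have three limits. First, optimality refers to the information that the set lies in the band. A random sample or a digital image may carry more information, and we prove no lower bound for those designs. Second, the homotopy guarantee concerns $\mathcal M(\hat S)$ and not the refinement $\tilde{\mathcal M}$. Third, $\hat S$ minimizes the inner medial axis only. We do not know whether a single hypersurface can minimize its inner and outer medial axes simultaneously with the same square-root error.
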